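\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage[authoryear,round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{asm}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\Id}{\mathbf I}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cR}{\mathcal R}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title{\large\textsc{Performance of Empirical Risk Minimization for\\ Principal Component Regression without Mixing}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove an oracle inequality for the one-step-ahead forecast of principal component regression that requires neither mixing nor conditional homoskedasticity. The regression may contain a growing number of lags of the target. The data are stationary with a martingale difference score, and dependence enters otherwise only through spectral norms of sample moment matrices. The inequality is two-sided and identifies the leading term of the risk with constant one. We show that the cost of estimating the components can be $\log^2 T$ times larger for the next observation than for an independent one, and that our bound captures this factor. As a special case, the main theorem of Brownlees, Gu\dh mundsson and Wang holds with a smaller bound and in a wider range of dimensions.
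\end{abstract}

\section{Introduction}

Principal component regression (PCR) compresses a large panel of predictors into a few linear combinations and forecasts with these. Since \citet{SW} it has been a standard tool in macroeconomics, where the extracted components are often very persistent and the forecasting equation usually includes lags of the target. This paper gives nonasymptotic guarantees for PCR that allow for both features.

Let $\cD_T=\{(Y_t,X_t',W_t')'\}_{t=1}^T$ be a stretch of a stationary process. Here $Y_t$ is the target, $X_t\in\mathbb R^p$ is the panel, and $W_t\in\mathbb R^q$, $q\ge0$, collects further regressors such as $Y_{t-1},\ldots,Y_{t-q}$. The procedure first computes the matrix $\widehat V_K$ of the $K$ leading eigenvectors of $T^{-1}\sum_{t=1}^TX_tX_t'$. It then minimizes the empirical squared loss over linear functions of $(\widehat V_K'X_t,W_t)$. The fitted function, evaluated at time $T+1$, is the forecast $\widehat Y_{T+1}$. Ties are broken in any measurable way.

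Let $f_t$ be the best linear predictor of $Y_t$ given $(X_t,W_t)$. We study the conditional excess risk
\begin{equation}\label{eq:risk}
\cE_T=\E[(Y_{T+1}-\widehat Y_{T+1})^2\mid\cD_T]-\E[(Y_{T+1}-f_{T+1})^2\mid\cD_T].
\end{equation}

Our starting point is Theorem 1 of \citet{BGW}, henceforth BGW. They take $q=0$, sub-Gaussian data, and $K$ eigenvalues of order $p^\alpha$ above a bounded remainder. Under growth restrictions on $p$ and $K$ they show that, with probability at least $1-T^{-\eta}$,
\begin{equation}\label{eq:bgw}
\cE_T\le 2A+C\,\frac{K\log T}{T}
+C\Big(1+\frac{(p+\log T)^{1+1/r_\beta}}{T}\Big)p^{1-2\alpha}\,\frac{K\log T}{T},
\end{equation}
where $A$ is the approximation error of the population components. Their dependence assumption has two parts. The first is geometric mixing, $\beta(l)\le\exp(-C_\beta l^{r_\beta})$ with $r_\beta\ge1$. The second asks for a martingale difference score, and for constant conditional second moments of the forecast error and of the predictors. Constancy for the predictors is what allows $X_{T+1}$ to be treated as an independent test point. It is also restrictive: it forces Gaussian predictors to be serially uncorrelated, and it fails for lags outside degenerate cases. BGW conjecture that their results extend to regressions with lags.

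We keep the score condition and dispense with mixing and homoskedasticity. There are three results.
\begin{enumerate}
\item Theorem \ref{thm:main} bounds the mean of $\cE_T$ from both sides, on an event on which the sample moments are well behaved. The leading term is $A+\E[\varepsilon_t^2\|z_t\|^2]/T$, where $\varepsilon_t=Y_t-f_t$ and $z_t$ holds the $K+q$ standardized population regressors. The sample covariance of these regressors may converge arbitrarily slowly. Lags are allowed, so this gives the conjectured extension for the mean squared forecast error.
\item Theorem \ref{thm:lower} exhibits a process for which the risk at time $T+1$ exceeds the risk at an independent test point by a factor of order at least $\log^2T$. For this process Theorem \ref{thm:main} is sharp up to a constant.
\item Theorem \ref{thm:rates} gives explicit rates under mixing alone, under homoskedasticity alone, and for Gaussian data with long memory. Under the full assumptions of BGW it implies \eqref{eq:bgw}, with the same probability, and sharpens it.
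\end{enumerate}

Three lines of earlier work are relevant. The first concerns PCR itself. \citet{SW} and \citet{BN06} give asymptotic theory for a fixed number of factors and lags. Finite-sample bounds for independent observations are due to \citet{Bing}, \citet{HW}, \citet{Zhao} and \citet{Kim}, among others. For a flat tail of unit eigenvalues, the bounds of \citet{Kim} put the cost of estimating the components at $p/(T\lambda_K^2)+p^2/(T\lambda_K)^2$, where $\lambda_K$ is the $K$-th eigenvalue. This rate reappears, up to logarithms, in Theorem \ref{thm:rates}.

The second concerns least squares with observed, dependent regressors. \citet{Sim} bound the parameter error without mixing, and \citet{Zie} confine the effect of mixing to a burn-in. Such bounds do not directly give \eqref{eq:risk}, because the next regressor may be aligned with the estimation error. This is the same-realization problem, studied for autoregressions by \citet{IW} and, under long memory, by \citet{Godet}.

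The third uses stationarity to turn guarantees averaged over time into forecasting guarantees \citep{GL,HJW}. There the forecast is an aggregate built for the purpose. We borrow the averaging idea but leave the forecast unchanged. To do so we control rolling-window estimates by the dyadic argument of Rademacher and Menshov, in an operator form related to \citet{KP} and \citet{DJ}. We then solve the invariant subspace equation of \citet{Stewart} for all windows at once, in a norm adapted to that argument. To our knowledge this combination is new.

Section \ref{sec:asm} states the assumptions and Section \ref{sec:result} the upper and lower bounds. Section \ref{sec:proof} proves the main result, Section \ref{sec:rates} derives explicit rates, and Section \ref{sec:end} concludes. The remaining proofs are in the appendix.

\section{Notation, Preliminaries and Assumptions}\label{sec:asm}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|M\|_{L_s}=(\E\|M\|^s)^{1/s}$, and $\preceq$ for the semidefinite order. Let $[m]=\{1,\ldots,m\}$ and $L=1+\lfloor\log_2T\rfloor$. For two sequences of vectors and a finite set of dates $I$, put
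\[
S_{ac}(I)=\frac1{|I|}\sum_{t\in I}a_tc_t'.
\]
The law of the data and the dimensions may depend on $T$. All variables have finite second moments, and they need not be centered.

Let $\lambda_1\ge\cdots\ge\lambda_p$ be the eigenvalues of $\E X_tX_t'$. We take $\lambda_K>0$ and $1\le K<p$; the case $K=p$ is covered by appending a zero predictor. Let $V_K$ hold the first $K$ eigenvectors and $V_R$ the others, and let $\Lambda=\operatorname{diag}(\lambda_1,\ldots,\lambda_K)$. The population components and the idiosyncratic coordinates are
\[
P_t=\Lambda^{-1/2}V_K'X_t,\qquad u_t=V_R'X_t.
\]
Let $d=K+q$. We suppose that the second moment matrix $\Gamma$ of $(P_t',W_t')'$ is nonsingular, and define
\[
z_t=\Gamma^{-1/2}(P_t',W_t')',\qquad J=(\Id_K,0)\,\Gamma^{-1/2},\qquad \chi=\|J\|^2.
\]
The number $\chi$ is the variance inflation factor of $P_t$ caused by $W_t$, and $\chi=1$ if $q=0$. Since $\E P_tP_t'=\Id_K$, we have $P_t=Qz_t$ for a matrix $Q$ with $QQ'=\Id_K$.

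With $\vartheta^*=\E z_tY_t$, the target decomposes as
\[
Y_t=z_t'\vartheta^*+r_t+\varepsilon_t,\qquad r_t=f_t-z_t'\vartheta^*,\qquad \varepsilon_t=Y_t-f_t.
\]
The projection theorem gives $\E z_tr_t=\E z_t\varepsilon_t=0$ and $\|\vartheta^*\|\le\|Y_t\|_{L_2}$. We set
\[
e_t=r_t+\varepsilon_t,\qquad A=\E r_t^2,\qquad v_s=\|\varepsilon_tz_t\|_{L_s},\qquad \bar z_t=(z_t',\,r_t/\sqrt A)',
\]
omitting the last coordinate of $\bar z_t$ if $A=0$. Then $\E\bar z_t\bar z_t'=\Id$. For $q=0$ the number $A$ is the approximation error in \eqref{eq:bgw}.

\begin{asm}[Score]\label{asm:score}
The process $\{(Y_t,X_t',W_t')'\}$ is strictly stationary, $v_4<\infty$, and
$\E[\varepsilon_{T+1}(X_{T+1}',W_{T+1}')'\mid\cD_T]=0$.
\end{asm}

This is the score condition of BGW. It holds, for instance, when $f_t$ is the conditional mean of $Y_t$ given the current regressors and the past. Expanding the square in \eqref{eq:risk} shows that it implies
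\begin{equation}\label{eq:identity}
\cE_T=\E[(\widehat Y_{T+1}-f_{T+1})^2\mid\cD_T].
\end{equation}

\begin{asm}[Sample moments]\label{asm:mom}
The integer $n\in[T]$ and the positive numbers $\rho,\mu,\sigma$ satisfy
\[
\|S_{\bar z\bar z}([n])-\Id\|_{L_2}\le\rho,\qquad \|S_{uu}([n])\|_{L_1}\le\mu,\qquad \|Y_t\|_{L_2}\le\sigma.
\]
\end{asm}

Fix one more number $g>0$. Let $\cA$ be the event that $\|S_{uP}([T])\|\le g$ and that
\begin{equation}\label{eq:event}
\|S_{\bar z\bar z}(I)-\Id\|\le\rho,\qquad\|S_{uu}(I)\|\le\mu,\qquad S_{YY}(I)\le\sigma^2
\end{equation}
for three sets $I$: the whole sample, its first $n$ dates and its last $n$ dates. This event is determined by $\cD_T$. We write $\delta=\mathbb P(\cA^c)$ and define
\[
\bar g=g+\frac{Ln}{T}\sqrt\mu,\qquad
\varphi=\frac{\sqrt{\chi\mu}\;\bar g}{\lambda_K},\qquad
\tau=\sqrt\rho+L\sqrt{\frac nT}+\varphi .
\]

\begin{asm}[Signal strength]\label{asm:sig}
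For some $\gamma\in(0,1)$, $\mu\le(1-\gamma)\lambda_K$ and $\tau\le\gamma^2/100$.
\end{asm}

The block length $n$ is a device of the analysis and does not enter the estimator. It can be of order $T/\log^2T$. The requirement on $\rho$ is therefore a law of large numbers, with no rate, on samples slightly shorter than $T$. If the lag-$l$ autocovariances of all entries of $\bar z_t\bar z_t'$ are bounded in absolute value by $a(l)$, then
\[
\|S_{\bar z\bar z}([n])-\Id\|_{L_2}^2\le\frac{2(d+1)^2}{n}\sum_{l=0}^{n-1}a(l).
\]
For bounded $d$, any fixed sequence $a(l)\to0$ is enough. Nothing is assumed about $\lambda_1/\lambda_K$.

The probability of $\cA$ needs no concentration inequality. Suppose that $\rho\le1$ and $\E Y_t^2\le\sigma^2/M$ for some $M\ge1$, and that the first two bounds of Assumption \ref{asm:mom} hold with $\rho/M$ and $\mu/M$ at both sample sizes $n$ and $T$. Take $g=\sqrt{2\mu}$. Then the bound on $S_{uP}$ follows from \eqref{eq:event}, and Markov's inequality gives $\delta\le9/M$.

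\section{Performance of Empirical Risk Minimization}\label{sec:result}

Least squares can have infinite expected risk because of rare, nearly singular samples. We therefore average the conditional excess risk over $\cA$. Define
\[
\cR=\E[\cE_T\,\mathbf 1_{\cA}],\qquad B_s=A+\frac{v_s^2}{T}\quad(s=2,4).
\]

\begin{thm}\label{thm:main}
Under Assumptions \ref{asm:score}--\ref{asm:sig} there is a constant $C$, depending only on $\gamma$, such that
\begin{align*}
\sqrt{\cR}&\le\sqrt{B_2}+C\tau\sqrt{B_4}+C\sigma\varphi,\\
\sqrt{\cR}&\ge\sqrt{B_2}-C\big(\tau+(n\delta)^{1/4}\big)\sqrt{B_4}-C\sigma\varphi .
\end{align*}
\end{thm}

The term $B_2$ is the first-order risk of least squares with independent data and known components. When $\E[\varepsilon_t^2\mid z_t]$ is constant it equals $A+(K+q)\E\varepsilon_t^2/T$. The term $\sigma\varphi$ is the cost of estimating the components. If $\tau\to0$, $v_4=O(v_2)$ and $\sigma^2\varphi^2=o(B_2)$, then
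\[
\cR\le(1+o(1))\Big(A+\frac{\E[\varepsilon_t^2\|z_t\|^2]}{T}\Big),
\]
with equality if also $n\delta\to0$.

Because $\mu$ is measured on a block of at most $T/L^2$ dates, it is typically of order $p\log^2T/T$ when $p>T$. On the whole sample it would be of order $p/T$. The next theorem shows that this loss is a property of PCR.

\begin{thm}\label{thm:lower}
Let $K=1$, $q=0$ and $p>T$. Let $\lambda$ be such that $\theta=p/(T\lambda)$ satisfies $\theta\log^2T\to0$. Let $P_t$ be the periodic sequence $1,1,-1,-1,\ldots$ with a uniformly random phase. Independently, let the $p-1$ coordinates of $u_t$ be independent centered stationary Gaussian processes with unit variance and autocovariance $\sin(\pi l/2)/(\pi l/2)$. Put $X_t=(\sqrt\lambda P_t,u_t')'$ and $Y_t=P_t$. Then, as $T\to\infty$, the following hold with an absolute constant $C$.

$(i)$ Assumptions \ref{asm:score}--\ref{asm:sig} are satisfied with $B_4=0$, $\delta\to0$ and $\sigma\varphi\le C\theta\log T$.

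$(ii)$ On $\cA$, the risk of the fitted rule at an independent copy of $(Y_t,X_t)$ is at most $C\theta^2$.

$(iii)$ $|\widehat Y_{T+1}-Y_{T+1}|/(\theta\log T)\to1/\pi$ in probability. Hence $\cR$ is of exact order $\theta^2\log^2T$.
\end{thm}

The example is a seasonal factor observed together with noise whose spectral density is bounded. Its proof also shows that Theorem \ref{thm:main} becomes false if $L$ is replaced by any sequence $L'\ge1$ with $L'=o(\log T)$.

We add two remarks. First, Theorem \ref{thm:main} needs no information on the joint dynamics of the components and the idiosyncratic part. The choice $g=\sqrt{2\mu}$ gives $\varphi\le2\sqrt\chi\,\mu/\lambda_K$. Suppose that $\E\|\sum_{t\le m}u_tu_t'\|=O(m+p)$ for $m\le T$, a type of condition familiar from factor models \citep{BN23}, and that $\chi$ and $\E Y_t^2$ are bounded. With $n=\lfloor T/L^3\rfloor$ and $M=L$, the cost $\sigma^2\varphi^2$ is
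\[
\Big(\frac1{\lambda_K}+\frac p{T\lambda_K}\Big)^2
\]
up to logarithms. If $\lambda_K\asymp p$, this is $o(1/T)$ as soon as $p\ge T^{1/2+c}$ for some $c>0$. That is essentially the condition $\sqrt T/p\to0$ under which \citet{BN06} show that factor estimation can be ignored.

Second, the martingale condition in Assumption \ref{asm:score} cannot be dropped as well. Let $\xi$ be a random sign and let $U$ be independent and uniform on $[0,2\pi]$. Put $X_t=(\xi,0)'$ and $Y_t=\sqrt2\,\xi\cos(3\pi t/(2T)+U)$, with $K=1$. Then $f_t=0$ and $B_4=O(1/T)$. For large $T$, Assumptions \ref{asm:mom} and \ref{asm:sig} hold with $\delta=0$ and $\varphi$ arbitrarily small. Yet the forecast is the sample mean of $Y_t$, so
\[
\E\,\cE_T\ge-\frac2T\sum_{l=1}^T\cos\frac{3\pi l}{2T}\longrightarrow\frac4{3\pi}.
\]

\section{Proof of Main Result}\label{sec:proof}

We refit PCR on the windows $I_j=\{j+1,\ldots,j+T\}$, $j=0,\ldots,n-1$. Let $\cJ$ be the random set of those $j$ for which the event $\cA$, shifted by $j$ dates, occurs. If $\xi_0$ is a function of the data and $\xi_j$ is its shift by $j$ dates, stationarity gives
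\begin{equation}\label{eq:avg}
\E[\xi_0^2\mathbf 1_{\cA}]=\E\Big[\frac1n\sum_{j\in\cJ}\xi_j^2\Big].
\end{equation}
The $n$ forecasts are evaluated at the dates $I^+=\{T+1,\ldots,T+n\}$. If the fitted coefficients were the same in all windows, the average squared error would be controlled by a sample moment matrix on $I^+$. The following norm measures the cost of letting them vary.

A \emph{path} is a family $M=(M_j)_{j\in\cJ}$ of matrices of a common size. Sums, products, inverses and transposes of paths are taken for each $j$, and a matrix is identified with a constant path. Define
\[
N(M)^2=\sup\Big\{\Big\|\sum_{j\in\cJ}M_j'\Omega_jM_j\Big\|:\ \Omega_j\succeq0,\ \sum_{j\in\cJ}\Omega_j\preceq\Id\Big\}
\]
and $\tn M=\max\{N(M),N(M')\}$.

\begin{lem}\label{lem:norm}
Let $\cJ$ be any nonempty finite set.

$(i)$ $\tn\cdot$ is a norm and $\tn{M\widetilde M}\le\tn M\,\tn{\widetilde M}$. Moreover $\max_j\|M_j\|\le\tn M$, with equality for constant paths.

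$(ii)$ For vectors $y_j$ and a path of vectors $h$,
$\sum_j(y_j'h_j)^2\le\|\sum_jy_jy_j'\|\,\tn h^2$.

$(iii)$ Let $m\le T$ and $k(j)\in\{0,\ldots,m\}$. Let $\mathcal I_l$ be the family of intervals $\{i2^l+1,\ldots,(i+1)2^l\}$ contained in $[m]$. For any vectors $a_t,c_t$,
\begin{align}
\tn{({\textstyle\sum_{t=1}^{k(j)}a_tc_t'})_j}&\le L\,\Big\|\sum_{t=1}^ma_ta_t'\Big\|^{1/2}\Big\|\sum_{t=1}^mc_tc_t'\Big\|^{1/2},\label{eq:rm1}\\
\tn{({\textstyle\sum_{t=1}^{k(j)}a_t})_j}&\le\sum_{l=0}^{L-1}\Big(\sum_{I\in\mathcal I_l}\Big\|\sum_{t\in I}a_t\Big\|^2\Big)^{1/2}.\label{eq:rm2}
\end{align}
\end{lem}

From now on $S_{ac}$ without an argument denotes the path $(S_{ac}(I_j))_{j\in\cJ}$. The first proposition shows that the bounds defining $\cA$ survive in the path norm.

\begin{prop}\label{prop:paths}
Under Assumptions \ref{asm:mom} and \ref{asm:sig}, whenever $\cJ\ne\emptyset$,
\begin{equation}\label{eq:paths}
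\begin{aligned}
&\tn{S_{\bar z\bar z}-\Id}\le5\tau,&&\tn{S_{uu}}\le(1+2\tau)\mu,&&\tn{S_{uP}}\le3\bar g,\\
&\tn{S_{uz}}\le3\sqrt\mu,&&\tn{S_{zY}}\le3\sigma,&&\tn{S_{uY}}\le3\sigma\sqrt\mu .
\end{aligned}
\end{equation}
\end{prop}

The second is a deterministic expansion of PCR in this norm.

\begin{prop}\label{prop:pcr}
Let $\cJ$ be any nonempty finite set of windows. Let $\mu,\bar g,\sigma,\tau$ be any positive numbers for which \eqref{eq:paths} holds, $\|Y_t\|_{L_2}\le\sigma$, $\mu\le(1-\gamma)\lambda_K$ and $\varphi=\sqrt{\chi\mu}\,\bar g/\lambda_K\le\tau\le\gamma^2/100$. Write $G=S_{uP}$.

$(i)$ There is a path $D$ with $\tn D\le6\bar g/(\gamma\lambda_K)$ and
\begin{equation}\label{eq:ric}
G+S_{uu}D=D\Lambda(S_{PP}+G'D)
\end{equation}
such that the components estimated on $I_j$ are a fixed invertible linear transformation of $P_t+D_j'u_t$, at all dates $t$. The matrix $D_j$ depends only on the data in $I_j$.

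$(ii)$ The rule fitted on $I_j$ is $z_t'\hat\vartheta_j+u_t'h_j$, where, with $C$ depending only on $\gamma$,
\[
\tn{\hat\vartheta-\vartheta^*-S_{ze}}\le C\tau\tn{S_{ze}}+C\sigma\varphi,\qquad
\tn h\le C\sigma\varphi/\sqrt\mu .
\]
\end{prop}

The third concerns the score.

\begin{prop}\label{prop:score}
Under Assumption \ref{asm:score}, $\|S_{z\varepsilon}(I_0)\|_{L_2}=v_2/\sqrt T$ and $\|S_{z\varepsilon}(I_0)\|_{L_4}\le3v_4/\sqrt T$. There is a random variable $\Xi\ge0$ with $\|\Xi\|_{L_4}\le6L\sqrt n\,v_4/T$ such that $\tn{S_{z\varepsilon}-S_{z\varepsilon}(I_0)}\le\Xi$ whenever $\cJ\ne\emptyset$.
\end{prop}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $w=(S_{z\varepsilon}(I_0)',-\sqrt A)'$, omitting the last coordinate if $A=0$. By Proposition \ref{prop:score}, $\E\|w\|^2=B_2$ and $\|w\|_{L_4}^2\le9B_4$. For $j\in\cJ$ put $\nu_j=\hat\vartheta_j-\vartheta^*-S_{z\varepsilon}(I_0)$. The forecast made from $I_j$, minus $f_{T+j+1}$, equals
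\begin{equation}\label{eq:three}
\xi_j=\bar z_{T+j+1}'w+z_{T+j+1}'\nu_j+u_{T+j+1}'h_j .
\end{equation}
By \eqref{eq:identity} and \eqref{eq:avg}, $\sqrt\cR=(\E\,n^{-1}\sum_{j\in\cJ}\xi_j^2)^{1/2}$. This expression is a seminorm of $(\xi_j)$, so we may treat the three terms of \eqref{eq:three} separately.

For the third term, Lemma \ref{lem:norm}$(ii)$ and Propositions \ref{prop:paths} and \ref{prop:pcr} give
\[
\E\,\frac1n\sum_{j\in\cJ}(u_{T+j+1}'h_j)^2\le\E\|S_{uu}(I^+)\|\;\frac{C\sigma^2\varphi^2}{\mu}\le C\sigma^2\varphi^2 .
\]

For the second term, $S_{zr}$ is $\sqrt A$ times a block of $S_{\bar z\bar z}-\Id$, so $\tn{S_{zr}}\le5\tau\sqrt A\le5\tau\|w\|$. Since $S_{ze}=S_{z\varepsilon}+S_{zr}$, Propositions \ref{prop:pcr} and \ref{prop:score} give
\[
\tn\nu\le Z:=C(\Xi+\tau\|w\|+\sigma\varphi),\qquad \|Z\|_{L_4}\le C(\tau\sqrt{B_4}+\sigma\varphi).
\]
By Lemma \ref{lem:norm}$(ii)$ and the Cauchy--Schwarz inequality,
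\[
\E\,\frac1n\sum_{j\in\cJ}(z_{T+j+1}'\nu_j)^2\le\|S_{zz}(I^+)\|_{L_2}\|Z\|_{L_4}^2\le2\|Z\|_{L_4}^2 .
\]

For the first term, the average of the squares over all $j=0,\ldots,n-1$ is $w'S_{\bar z\bar z}(I^+)w$, and
\[
\big|\E\,w'S_{\bar z\bar z}(I^+)w-B_2\big|\le\|S_{\bar z\bar z}(I^+)-\Id\|_{L_2}\|w\|_{L_4}^2\le9\rho B_4 .
\]
Restricting the sum to $\cJ$ can only decrease it. As $\sqrt\rho\le\tau$, the upper bound follows.

Finally, let $\mathcal F$ be the event that some $j\in\{0,\ldots,n-1\}$ is missing from $\cJ$. Then $\mathbb P(\mathcal F)\le n\delta$, and the restriction to $\cJ$ decreases the expectation by at most
\[
\E[\mathbf 1_{\mathcal F}\,w'S_{\bar z\bar z}(I^+)w]\le9(\sqrt{n\delta}+\rho)B_4 .
\]
This gives the lower bound.
\end{proof}

\section{Performance of Empirical Risk Minimization for Sub-Gaussian Data}\label{sec:rates}

We now evaluate Theorem \ref{thm:main} under primitive conditions. Let the entries of $x_t$ be fixed linear combinations of $(X_t,W_t)$ that form an orthonormal basis of its span in $L_2$. Put $\zeta_t=(Y_t,x_t')'$, $\bar d=d+\log T$ and $\bar p=p+q+\log T$. The constants $C_0$ and $\gamma$ below do not depend on $T$.

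\begin{asm}[Distribution]\label{asm:dist}
$\mathbb P(|a'\zeta_t|>s)\le2\exp(-s^2/C_0)$ for all unit vectors $a$ and all $s>0$.
\end{asm}

\begin{asm}[Dependence]\label{asm:dep}
One of the following holds, with the indicated value of $b$.

$(a)$ The $\beta$-mixing coefficients of $\{\zeta_t\}$ satisfy $\beta(l)\le C_0e^{-l/C_0}$; $b=\log T$.

$(b)$ $\E[\zeta_{T+1}\zeta_{T+1}'\mid\cD_T]=\E\zeta_t\zeta_t'$; $b=\log T$.

$(c)$ $\{\zeta_t\}$ is a centered Gaussian process; $b=\sum_{|l|<T}\|\E\zeta_t\zeta_{t+l}'\|$.
\end{asm}

For $q=0$, Assumption \ref{asm:dist} is Assumption 1 of BGW up to constants. Case $(a)$ follows from their Assumption 2$(i)$, and case $(b)$ is their Assumption 2$(ii)$. They impose both.

\begin{asm}[Eigenvalues and dimensions]\label{asm:dim}
We have $\chi\le C_0$, $p+q\le T^{C_0}$, and $\lambda_{K+1}\le\kappa\lambda_K$ for some $\kappa\in(0,1-2\gamma]$, where $\gamma>0$. Moreover
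\[
\frac{b\,(\bar d+\kappa\bar p)\log^3T}{T}\longrightarrow0 .
\]
\end{asm}

\begin{thm}\label{thm:rates}
Let Assumptions \ref{asm:score} and \ref{asm:dist}--\ref{asm:dim} hold, and fix $\eta>0$. There is a constant $C$ such that the following hold for all large $T$.

$(i)$ The event $\cA$ can be chosen with $\mathbb P(\cA)\ge1-T^{-\eta}$ and
\[
\bigg|\sqrt\cR-\sqrt{A+\frac{v_2^2}{T}}\bigg|
\le o(1)\sqrt{A+\frac dT}+C\kappa\sqrt{\frac{b\bar p}{T}\Big(1+\frac{b\bar p\log^3T}{T}\Big)} .
\]

$(ii)$ In case $(b)$, with probability at least $1-T^{-\eta}$,
\[
\sqrt{\cE_T}\le\sqrt A+C\sqrt{\frac{d_*\log T}{T}}+C\kappa\sqrt{\frac{p_*\log T}{T}\Big(1+\frac{\bar p\log T}{T}\Big)},
\]
where $d_*=\bar d$ and $p_*=\bar p$. If $(a)$ holds as well, one may take $d_*=d$ and $p_*=\min\{\bar p,pK\}$.
\end{thm}

In the eigenvalue model of BGW one can take $\kappa=p^{-\alpha}$. With $p\asymp T^{r_p}$ and $K\asymp T^{r_K}$, Assumption \ref{asm:dim} holds as soon as
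\[
r_K<1,\qquad(1-\alpha)r_p<1 .
\]
BGW require $r_K<r_\beta/(1+r_\beta)$, $(1-\alpha+1/r_\beta)r_p<1$ and $r_K+(1-\alpha)r_p<1$. For $\alpha=r_\beta=1$, for example, they need $r_K<1/2$ and $r_p<1$, whereas here $r_K<1$ and $r_p$ is arbitrary.

Under their assumptions, squaring part $(ii)$ gives, for every fixed $c>0$,
\[
\cE_T\le(1+c)A+C\frac{K\log T}T+C\Big(1+\frac{\bar p\log T}T\Big)\frac{\min\{\bar p,pK\}}{p^{2\alpha}}\,\frac{\log T}T .
\]
This implies \eqref{eq:bgw}. When $r_p>0$ it also removes the factor $K$ from the last term and replaces $p^{1+1/r_\beta}$ by $p\log T$. If $K\ge\log T$, the same bound holds with the mixing assumption deleted.

Part $(i)$ in case $(a)$ covers serially correlated predictors and lags of the target. In case $(c)$ it covers long memory. Suppose that the autocovariances decay like $l^{-\varsigma}$ with $0<\varsigma<1$, so that $b=O(T^{1-\varsigma})$. Then $d=o(T^\varsigma/\log^3T)$ regressors are allowed, and the leading term is still $A+v_2^2/T$. If $\kappa\asymp1/p$ and $p\ge T$, the squared cost of estimating the components is $O(T^{-2\varsigma}\log^3T)$, which is $o(1/T)$ for $\varsigma>1/2$.

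\section{Conclusions}\label{sec:end}

The forecast risk of PCR can be controlled without mixing and without constant conditional second moments. Stationarity, a martingale difference score and spectral norm bounds on sample moments suffice. They allow for lags, and they give the leading term of the risk exactly. Dependence can raise the cost of estimating the components by a factor $\log^2T$ even when the idiosyncratic spectral density is bounded.

The results have three limitations. The number of components is given, and a relative eigenvalue gap is needed there. Without conditional homoskedasticity we bound the mean of the conditional risk on a likely event, so tail bounds follow only through Markov's inequality. Finally, we do not claim that the logarithms in Theorem \ref{thm:rates} are optimal.

\appendix
\section{Proofs}
\setcounter{lem}{0}
\renewcommand{\thelem}{A.\arabic{lem}}

\subsection{Proofs for Theorem \ref{thm:main}}

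\begin{proof}[Proof of Lemma \ref{lem:norm}]
$(i)$ For fixed weights, $\|\sum_jM_j'\Omega_jM_j\|^{1/2}$ is the spectral norm of the matrix obtained by stacking the $\Omega_j^{1/2}M_j$. Thus $N$ is a supremum of seminorms. Taking one weight equal to $\Id$ gives $N(M)\ge\max_j\|M_j\|$. For a constant path, $\sum_jM'\Omega_jM\preceq M'M$ gives equality. If $M\ne0$ and $(\Omega_j)$ is admissible, so is $(M_j'\Omega_jM_j/N(M)^2)$. Hence $N(M\widetilde M)\le N(M)N(\widetilde M)$. The same argument applies to the transposes.

$(ii)$ Take $\Omega_j=y_jy_j'/\|\sum_iy_iy_i'\|$. The claim is trivial if all $y_j$ vanish.

$(iii)$ Suppose that a path takes its values in $\{0,F_1,\ldots,F_k\}$. Grouping the indices $j$ by the value of $M_j$ gives $\sum_jM_j'\Omega_jM_j\preceq\sum_iF_i'F_i$. Therefore
\begin{equation}\label{eq:finite}
\tn M^2\le\max\Big\{\Big\|\sum_iF_i'F_i\Big\|,\Big\|\sum_iF_iF_i'\Big\|\Big\}.
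\end{equation}
By the binary expansion of $k(j)$, the set $[k(j)]$ is a disjoint union of at most one interval from each of $\mathcal I_0,\ldots,\mathcal I_{L-1}$. The path in \eqref{eq:rm2} is thus a sum of $L$ paths, the $l$-th taking its values in $\{0\}\cup\{\sum_{t\in I}a_t:I\in\mathcal I_l\}$. Now \eqref{eq:finite} gives \eqref{eq:rm2}.

Let $\Pi_j$ be the projection of $\mathbb R^m$ onto its first $k(j)$ coordinates. In the same way, $\Pi$ is a sum of $L$ paths, each of whose nonzero values are mutually orthogonal projections. By \eqref{eq:finite}, $\tn\Pi\le L$. The path in \eqref{eq:rm1} equals $(a_1,\ldots,a_m)\,\Pi\,(c_1,\ldots,c_m)'$, so part $(i)$ completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:paths}]
Let $j_0=\min\cJ$ and $j_1=\max\cJ$. For $j\in\cJ$,
\begin{equation}\label{eq:roll}
S_{ac}(I_j)-S_{ac}(I_{j_0})=\frac1T\sum_{t=T+j_0+1}^{T+j}a_tc_t'-\frac1T\sum_{t=j_0+1}^{j}a_tc_t' .
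\end{equation}
Since $j_1-j_0<n$, the dates $j_0+1,\ldots,j_1$ are among the first $n$ dates of $I_{j_0}$. Likewise, the dates $T+j_0+1,\ldots,T+j_1$ are among the last $n$ dates of $I_{j_1}$. Both blocks satisfy \eqref{eq:event}, because $j_0,j_1\in\cJ$.

Put $m_{\bar z}=m_z=m_P=\sqrt2$, $m_u=\sqrt\mu$, $m_Y=\sigma$ and $\omega=Ln/T$. For $a,c\in\{\bar z,z,P,u,Y\}$, applying \eqref{eq:rm1} to each sum in \eqref{eq:roll} gives
\[
\tn{S_{ac}-S_{ac}(I_{j_0})}\le2\omega\,m_am_c .
\]
In the window $I_{j_0}$ we have $\|S_{ac}(I_{j_0})\|\le m_am_c$ by the Cauchy--Schwarz inequality, and also $\|S_{\bar z\bar z}(I_{j_0})-\Id\|\le\rho$ and $\|S_{uP}(I_{j_0})\|\le g$. As $\rho$ and $\omega$ are at most $\tau\le1/100$, the triangle inequality yields \eqref{eq:paths}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:pcr}]
Since $P_t=Qz_t$ and $QQ'=\Id_K$, we have $\tn{S_{PP}-\Id}\le5\tau$ and $\tn G\le3\min\{\bar g,\sqrt\mu\}$.

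\textbf{Step 1.} We solve \eqref{eq:ric}. On paths $\Theta$ of $(p-K)\times K$ matrices define
\[
\Phi(\Theta)=G+S_{uu}\Theta\Lambda^{-1}-\Theta(S_{PP}-\Id)-\Theta G'\Theta\Lambda^{-1}.
\]
Let $R=6\bar g/\gamma$. By Lemma \ref{lem:norm}$(i)$, the Lipschitz constant of $\Phi$ on the ball $\tn\Theta\le R$ is at most
\[
(1-\gamma)(1+2\tau)+5\tau+\frac{6R\sqrt\mu}{\lambda_K}\le1-\gamma+7\tau+\frac{36\tau}\gamma\le1-\frac\gamma2 .
\]
Here we used $\chi\ge1$, which holds because $QJ'=\Id_K$. Also $\tn{\Phi(0)}\le3\bar g=\gamma R/2$. Thus $\Phi$ is a contraction of the ball into itself and has a fixed point $\Theta$. The path $D=\Theta\Lambda^{-1}$ satisfies \eqref{eq:ric} and $\tn D\le6\bar g/(\gamma\lambda_K)$.

\textbf{Step 2.} We identify the leading eigenspace. Fix a window and suppress its index. In the basis $(V_K,V_R)$, the sample second moment matrix of $X_t$ is
\[
\widehat\Sigma=\begin{pmatrix}\Lambda^{1/2}S_{PP}\Lambda^{1/2}&\Lambda^{1/2}G'\\ G\Lambda^{1/2}&S_{uu}\end{pmatrix}.
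\]
Equation \eqref{eq:ric} gives $\widehat\Sigma\Psi=\Psi H$, where
\[
\Psi=\begin{pmatrix}\Lambda^{-1/2}\\ D\end{pmatrix},\qquad H=\Lambda(S_{PP}+G'D).
\]
We have $\|S_{PP}+G'D-\Id\|\le5\tau+18\tau/\gamma\le\gamma/4$. Hence $\|H^{-1}\|^{-1}\ge(1-\gamma/4)\lambda_K$. The range of $\Psi$ is therefore a $K$-dimensional invariant subspace of $\widehat\Sigma\succeq0$ on which all eigenvalues are at least $(1-\gamma/4)\lambda_K$. By interlacing, the $(K+1)$-th eigenvalue of $\widehat\Sigma$ is at most
\[
\|S_{uu}\|\le(1-\gamma)(1+2\tau)\lambda_K<(1-\gamma/4)\lambda_K .
\]
So the range of $\Psi$ is the leading eigenspace, and this space determines $D$. The coordinates of $X_t$ are $(\Lambda^{1/2}P_t,u_t)$, and $\Psi'$ maps them to $P_t+D'u_t$. This proves $(i)$.

\textbf{Step 3.} Least squares is invariant under invertible linear transformations of the regressors. By $(i)$ we may therefore use the regressors
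\[
\Gamma^{-1/2}\begin{pmatrix}P_t+D_j'u_t\\ W_t\end{pmatrix}=z_t+F_j'u_t,\qquad F=DJ,\qquad\tn F\le\frac{6\varphi}{\gamma\sqrt\mu}.
\]
Their sample moment path is $M=S_{zz}+\Delta$, with
\[
\Delta=F'S_{uz}+S_{zu}F+F'S_{uu}F,\qquad\tn\Delta\le\frac{36\varphi}\gamma+\frac{72\varphi^2}{\gamma^2}\le\frac{37\varphi}\gamma .
\]
Thus $\tn{M-\Id}\le42\tau/\gamma\le1/2$. The Neumann series gives $\tn{M^{-1}}\le2$ and $\tn{M^{-1}-\Id}\le84\tau/\gamma$. The fitted coefficients are
\[
\hat\vartheta=M^{-1}(S_{zY}+F'S_{uY}),\qquad h=F\hat\vartheta .
\]
It follows that $\tn{\hat\vartheta}\le C\sigma$ and $\tn h\le C\sigma\varphi/\sqrt\mu$. Since $S_{zY}=S_{zz}\vartheta^*+S_{ze}$,
\[
\hat\vartheta-\vartheta^*-S_{ze}=(M^{-1}-\Id)S_{ze}+M^{-1}(F'S_{uY}-\Delta\vartheta^*).
\]
Together with $\|\vartheta^*\|\le\sigma$, this proves $(ii)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:score}]
By Assumption \ref{asm:score}, stationarity and the tower property, the vectors $\varepsilon_tz_t$ are martingale differences on any interval $I$ of at most $T$ dates, for the filtration generated by the data in $I$. Orthogonality gives the $L_2$ identity. For Hilbert space valued martingale differences $a_t$, \citet{Burk} shows that $\|\sum a_t\|_{L_4}\le3\|(\sum\|a_t\|^2)^{1/2}\|_{L_4}$. With Minkowski's inequality, this yields
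\begin{equation}\label{eq:burk}
\Big\|\sum_{t\in I}\varepsilon_tz_t\Big\|_{L_4}^2\le9|I|\,v_4^2 ,
\end{equation}
which gives the $L_4$ bound.

The identity \eqref{eq:roll} also holds with $0$ in place of $j_0$. Apply \eqref{eq:rm2}, with $m=n$, to its two sums, and let $\Xi$ be the resulting bound. Then $T\Xi$ is a sum of $2L$ terms of the form $(\sum_I\|\sum_{t\in I}\varepsilon_tz_t\|^2)^{1/2}$. In each term the intervals are nonrandom and have total length at most $n$. By Minkowski's inequality in $L_2$ and \eqref{eq:burk}, each term has $L_4$ norm at most $3\sqrt n\,v_4$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

\begin{proof}
\textbf{Step 1.} We verify the assumptions. We have $\E X_tX_t'=\operatorname{diag}(\lambda,\Id_{p-1})$ and $\lambda>1/\theta\to\infty$. Hence $z_t=P_t$, $\chi=1$, $r_t=\varepsilon_t=0$, and $S_{PP}(I)=1$ for every $I$.

The spectral measure of each coordinate of $u_t$ is uniform on $[-\pi/2,\pi/2]$, so its autocovariance matrices have norm at most $2$. A standard Gaussian matrix with at most $p$ rows and $p$ columns has norm greater than $2\sqrt p+s$ with probability at most $2e^{-s^2/2}$ \citep[Corollary 5.35]{Ver}. For an interval $I$ of at most $T$ dates it follows that
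\[
\Big\|\sum_{t\in I}u_tu_t'\Big\|\le18p,
\]
both in expectation and with probability at least $1-2e^{-p/2}$. Also $\|S_{uP}([T])\|^2\le\|S_{uu}([T])\|$. Choose
\[
n=\Big\lfloor\frac T{(1000L)^2}\Big\rfloor,\quad\mu=\frac{18p}n,\quad g^2=\frac{18p}T,\quad\rho=\frac1T,\quad\sigma=1,\quad\gamma=\frac12 .
\]
Then $\delta\to0$, $\bar g\le2g$, $\mu/\lambda\le C\theta L^2\to0$ and $\varphi\le C\theta L\to0$. This proves $(i)$.

\textbf{Step 2.} We work on $\cA$, in the window $I_0$. Proposition \ref{prop:pcr} gives $\|D\|\le Cg/\lambda$. Hence $|G'D|\le C\theta$ and $D'S_{uu}D\le C\theta\mu/\lambda\le C\theta$. The fitted rule is $\hat\vartheta(P_t+D'u_t)$, where
\[
\hat\vartheta=\frac{1+G'D}{1+2G'D+D'S_{uu}D}=1+O(\theta).
\]
Its risk at an independent copy is
\[
(\hat\vartheta-1)^2+\hat\vartheta^2\|D\|^2\le C\theta^2+C\theta^2T/p\le C\theta^2 .
\]
This proves $(ii)$.

\textbf{Step 3.} By \eqref{eq:ric}, $\lambda(1+G'D)D=G+S_{uu}D$. On $\cA$ we therefore have
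\begin{equation}\label{eq:lb}
\widehat Y_{T+1}-Y_{T+1}=O(\theta)+\frac{1+O(\theta)}\lambda\big(u_{T+1}'G+u_{T+1}'S_{uu}D\big).
\end{equation}
As a path, $S_{uu}D$ has norm at most $C\mu g/\lambda$. By \eqref{eq:avg} and Lemma \ref{lem:norm}$(ii)$,
\[
\|\mathbf 1_{\cA}\,u_{T+1}'S_{uu}D\|_{L_2}\le\frac{C\mu^{3/2}g}\lambda\le C\,\frac pT\,\theta L^3=o\Big(\frac{p\log T}T\Big).
\]

Given the phase, $u_{T+1}'G=\sum_iu_{T+1,i}G_i$ is a sum of $p-1$ independent terms. Each is a product of two jointly Gaussian centered variables, with variances $1$ and at most $2/T$. Its variance is thus at most $4/T$. Because $P_{t-2}=-P_t$, its mean is
\[
\frac1T\sum_{l=1}^T\frac{\sin(\pi l/2)}{\pi l/2}\,P_{T+1-l}
=\frac{2P_T}{\pi T}\sum_{l\le T,\ l\text{ odd}}\frac1l
=P_T\,\frac{\log T+O(1)}{\pi T}.
\]
The conditional standard deviation of the sum is at most $2\sqrt{p/T}\le2p/T$. Inserting these estimates in \eqref{eq:lb} gives
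\[
\widehat Y_{T+1}-Y_{T+1}=(P_T/\pi+o_{\mathbb P}(1))\,\theta\log T .
\]
Consequently $\cR\ge(\pi^{-2}-o(1))\theta^2\log^2T$. Theorem \ref{thm:main} and part $(i)$ give the matching upper bound, which proves $(iii)$.

The last lower bound holds for any event whose probability tends to one. If Theorem \ref{thm:main} were true with $L'=o(\log T)$ in place of $L$, Step 1 would give $\cR\le C(\theta L')^2$ on such an event, a contradiction.
\end{proof}

\subsection{Proof of Theorem \ref{thm:rates}}

\begin{proof}
We may take $\eta\ge2$. We apply Lemma \ref{lem:conc} below a bounded number of times, with $\eta+1$ in place of $\eta$. The vectors $\bar z_t$, $Y_t$, $(z_t',e_t)'$ and $(P_t',u_t'/\sqrt{\kappa\lambda_K})'$ are all of the form required there.

Let $s_0=b\bar p/T$. The lemma gives $\|S_{uP}([T])\|\le C\sqrt{\kappa\lambda_K}(\sqrt{s_0}+s_0)$. It also gives
\[
\|S_{uP}([T])\|^2\le\|S_{uu}([T])\|\,\|S_{PP}([T])\|\le C\kappa\lambda_K(1+s_0).
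\]
Using the first bound if $s_0\le1$ and the second otherwise, we may take
\begin{equation}\label{eq:g}
g^2=C\kappa\lambda_Ks_0 .
\end{equation}

$(i)$ Let $n=\lfloor\min\{T/L^3,\,T\sqrt{s_0}/L\}\rfloor$, which tends to infinity. Put $s_1=b\bar d/n$ and $s_2=b\bar p/n$. Since $\bar d\le\bar p$,
\[
s_1\le C\Big(\frac{b\bar dL^3}T+L\sqrt{\frac{b\bar d}T}\Big),\qquad s_2\le C(s_0L^3+L\sqrt{s_0}).
\]
By Assumption \ref{asm:dim}, $s_1\to0$ and $\kappa s_2\to0$. Also $1+s_2\le C(1+s_0L^3)$. By Lemma \ref{lem:conc}, Assumption \ref{asm:mom} holds and $\delta\le T^{-\eta}$ for
\[
\rho=C\sqrt{s_1},\qquad\sigma=C,\qquad\mu=\kappa\lambda_K(1+C\sqrt{s_2}+Cs_2).
\]
For large $T$ we have $\mu\le(1-\gamma)\lambda_K$. The choice of $n$ gives
\[
\Big(\frac{Ln}T\Big)^2\mu\le C\kappa\lambda_K\Big(\frac{L^2n^2}{T^2}+\frac{L^2n}Ts_0\Big)\le C\kappa\lambda_Ks_0 .
\]
Hence $\varphi^2\le C\kappa^2s_0(1+s_0L^3)\to0$, and so $\tau\to0$. Finally, $n\delta\to0$ and $v_4^2\le\|\varepsilon_t\|_{L_8}^2\|z_t\|_{L_8}^2\le Cd$. The claim follows from Theorem \ref{thm:main}.

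$(ii)$ We apply Proposition \ref{prop:pcr} to the single window $\cJ=\{0\}$, for which $\tn\cdot$ is the spectral norm. Take $\bar g=g$ from \eqref{eq:g}, $\mu=\kappa\lambda_K(1+C\sqrt{s_0}+Cs_0)$, $\sigma=C$ and $\tau=\gamma^2/100$. Then $\varphi^2\le C\kappa^2s_0(1+s_0)\to0$. By Lemma \ref{lem:conc}, with the required probability the hypotheses of the proposition hold and $\|S_{ze}\|^2\le C\bar d\log T/T$. In case $(b)$, conditional and unconditional second moments at date $T+1$ agree. Therefore \eqref{eq:identity} and $\lambda_{K+1}\le\mu$ give
\[
\sqrt{\cE_T}\le\sqrt A+\|\hat\vartheta-\vartheta^*\|+\sqrt{\lambda_{K+1}}\,\|h\|\le\sqrt A+C\|S_{ze}\|+C\varphi .
\]
This is the first claim.

Suppose that $(a)$ holds too. We use the scalar case of Lemma A.3 of BGW. It states that the sample mean of a stationary, centered, sub-exponential, geometrically strongly mixing sequence is at most $C_{\eta'}\sqrt{\log T/T}$ in absolute value with probability at least $1-T^{-\eta'}$, for any $\eta'>0$ and large $T$. Apply it to each entry of $S_{ze}$ and of $S_{uP}/\sqrt{\kappa\lambda_K}$. There are polynomially many entries, so a union bound gives
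\[
\|S_{ze}\|^2\le C\frac{d\log T}T,\qquad\|S_{uP}\|^2\le C\kappa\lambda_K\frac{pK\log T}T .
\]
Repeating the argument with these bounds, and with the smaller of the two values of $g$, proves the second claim.
\end{proof}

\subsection{Auxiliary Results}

The following lemma collects standard concentration arguments.

\begin{lem}\label{lem:conc}
Let $\{\zeta_t\}$ be stationary and satisfy Assumptions \ref{asm:dist} and \ref{asm:dep}. Let $y_t=M\zeta_t$, where $M$ is nonrandom, has $k\le T^{C_1}$ rows, and satisfies $\|M\|\le C_1$. For $\eta>0$ there is a constant $C=C(C_0,C_1,\eta)$ such that, for all large $T$ and each $m\le T$,
\[
\|S_{yy}([m])-\E y_ty_t'\|\le C(\sqrt\psi+\psi),\qquad\psi=\frac{b(k+\log T)}m,
\]
with probability at least $1-T^{-\eta}$. The same bound holds for the $L_2$ norm of the left side.
\end{lem}

\begin{proof}
Write $\bar k=k+\log T$ and $\Sigma_y=\E y_ty_t'$, so that $\|\Sigma_y\|\le C$.

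\emph{Case $(a)$.} For $m'$ independent copies of $y_t$, Remark 5.40 of \citet{Ver} gives $\|\sum(y_ty_t'-\Sigma_y)\|\le C(\sqrt{m'\bar k}+\bar k)$ with probability at least $1-T^{-\eta-2}$. Split $[m]$ into at most $l=\lceil C\log T\rceil$ arithmetic progressions of step $l$, where $C$ is such that $T\beta(l)\le T^{-\eta-1}$. The joint law along a progression of length $m'$ is within total variation distance $m'\beta(l)$ of the product of its marginals \citep{Yu}. Summing over the progressions bounds the full sum by $C(\sqrt{lm\bar k}+l\bar k)$ with the stated probability.

\emph{Case $(b)$.} A net argument gives $\mathbb P(\|y_t\|^2>C(k+s))\le2e^{-s}$. Hence there is a level $R=C\bar k$ with $\E[\|y_t\|^2\mathbf 1\{\|y_t\|^2>R\}]\le T^{-\eta-2}$. Let $H_t=y_ty_t'\mathbf 1\{\|y_t\|^2\le R\}$, and let $\bar H_t$ be its conditional mean given the data at dates $1,\ldots,t-1$. The corresponding conditional mean of $y_ty_t'$ is $\Sigma_y$. The matrices $\sum_t(y_ty_t'-H_t)$ and $\sum_t(\Sigma_y-\bar H_t)$ are therefore positive semidefinite, with expected trace at most $T^{-\eta-1}$. Both have norm at most $1$ with probability at least $1-2T^{-\eta-1}$.

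The martingale differences $H_t-\bar H_t$ have norm at most $R$, and their conditional second moments are at most $R\Sigma_y$. The matrix Freedman inequality \citep[Theorem 1.2]{Tropp} gives
\[
\mathbb P\Big(\Big\|\sum_{t=1}^m(H_t-\bar H_t)\Big\|\ge s\Big)\le2k\exp\Big(-\frac{s^2/2}{mR\|\Sigma_y\|+Rs/3}\Big).
\]
Take $s=C(\sqrt{mR\log T}+R\log T)$.

\emph{Case $(c)$.} For a unit vector $a$, the Gaussian vector $(a'y_t)_{t\le m}$ has a covariance matrix with norm at most $Cb$ and trace at most $Cm$. Its squared Frobenius norm is thus at most $Cbm$. By Lemma 1 of \citet{LM},
\[
\Big|\sum_{t=1}^m\big((a'y_t)^2-a'\Sigma_ya\big)\Big|\le C(\sqrt{bms}+bs)
\]
with probability at least $1-2e^{-s}$. Take $s=C\bar k$ and a union bound over a $1/4$-net of the sphere with at most $9^k$ points. The norm of a symmetric matrix is at most twice the maximum of the absolute value of its quadratic form on this net.

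For the $L_2$ bound, note that $\|S_{yy}([m])-\Sigma_y\|_{L_4}\le Ck$. An exceptional event of probability $T^{-\eta'}$ therefore contributes at most $CkT^{-\eta'/4}$. For large $\eta'$ this is at most $CT^{-1/2}\le C\sqrt\psi$.
\end{proof}

\end{document}
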